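# The Simulation Complexity of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of simulated annealing depends on its cooling schedule. Blum, Dan and Seddighin proposed to learn the schedule from sample instances, and asked how many samples and how much computation this takes. They showed that polynomially many samples always suffice. For the running time, which they call the *simulation complexity*, they gave algorithms only in a stylized model. In general, their discretization leads to an exhaustive search of time $\exp(\tilde O(\sqrt m))$ for schedules of length $m$.

We determine the simulation complexity with no assumption on the instances. Up to logarithmic factors in the exponent, it is $\exp(m^{2/5})$. We give a learner with this running time and prove a matching lower bound under the randomized Exponential Time Hypothesis. The lower bound holds for a single SAT formula with single-variable flips, for additive error $0.9$, and for learners that may output polynomially longer schedules. We also prove unconditionally that the number of queries to the search graphs that a learner needs is $\exp(\tilde\Theta(m^{1/3}))$. Thus, under the same hypothesis, finding a good schedule is harder than collecting the information that determines one.

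## 1 Introduction

This work asks how much computation it takes to tune simulated annealing (SA) [16]. An SA algorithm walks on a graph of candidate solutions, each of which has an energy that we would like to increase. At step $i$ it proposes a random neighbor. A move that loses no energy is always made, and a move that loses energy $\Delta>0$ is made with probability
$$e^{-\Delta/t_i}.$$
The temperatures $t_1\ge t_2\ge\dots\ge t_m$ form the *cooling schedule*.

Hajek [12] characterized the schedules that converge when time is unlimited. For a fixed number of steps, Strenski and Kirkpatrick [19] computed optimal schedules on small examples. Another line of work exhibits instances on which every short schedule fails; see Chen, Mikulincer, Reichman and Wein [8]. These results do not say how hard it is to find a good schedule when one exists.

Blum, Dan and Seddighin [5] posed this problem in the framework of data-driven algorithm design [11]. They proved that $\tilde O(\sqrt m)$ sample instances suffice and that $\tilde\Omega(m^{1/3})$ are necessary. They suspected that efficient learning requires further assumptions, and designed algorithms for a model in which the walk moves between stationary distributions. To our knowledge, the general problem had no algorithm faster than exhaustive search and no superpolynomial lower bound. We give both, and they match.

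### 1.1 The Learning Problem

We use the setting of [5]. An instance consists of a search graph, integer energies in $\{1,\dots,e_{\max}\}$, a starting distribution, and a set of *acceptable* nodes. The graph may be exponentially large and is accessed by *queries*. A query draws a starting node, draws a random neighbor of a node, or returns the energy of a node and whether it is acceptable. In the case of SAT, nodes are assignments, neighbors differ in one variable, the energy counts satisfied clauses, and the acceptable nodes are the satisfying assignments.

Instances come from an unknown distribution $\mathcal D$. The *score* of a schedule is the probability, over the instance and the walk, that the last node is acceptable. Let $\mathsf{OPT}$ be the supremum of the score over cooling schedules of length $m$. A *learner with error $\varepsilon$* draws instances, queries them, and with probability at least $2/3$ outputs a cooling schedule of score at least $\mathsf{OPT}-\varepsilon$. The output has length $m$ unless we say otherwise.

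The *simulation complexity* of a learner is its running time, with unit cost per query. Its *query complexity* counts only the queries. The notation $\tilde O$ hides factors polylogarithmic in $m$, $e_{\max}$ and $1/\varepsilon$. All our learners draw only polynomially many instances.

By ETH we mean the randomized Exponential Time Hypothesis. By sparsification [13], it implies that no bounded-error algorithm decides 3SAT instances with $\nu$ clauses in time $2^{o(\nu)}$.

### 1.2 Our Results and Techniques

**Step 1: From schedules to tables.** Simulated annealing is a random mixture of *threshold accepting* algorithms [2, 10], which make the move at step $i$ exactly when its loss is at most a number $z_i$. A run with fixed thresholds is therefore informative about many schedules at once.

We cut time into about $B$ blocks and guess a rough outline of the schedule. Given the outline, the score of every schedule can be computed from one table, which has one index of polynomial range per block. There are $\exp(\tilde O(\sqrt{m/B}+B))$ table entries in total. Taking $B=m^{1/3}$ gives our first result.

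**Theorem 2.5** [restated informally]. *A near-optimal cooling schedule can be learned with $\exp(\tilde O(m^{1/3}))$ queries. A threshold sequence that does as well can be learned in time $\exp(\tilde O(m^{1/3}))$.*

**Step 2: A formula that measures its schedule.** We build a CNF formula on which the walk measures its own temperature in $k$ time windows, stores the readings, and evaluates a circuit on them. The walk reaches a satisfying assignment essentially only when the circuit accepts. Evaluating circuits by local search goes back to [15]. Here the circuit must also be protected against arbitrary temperatures.

A monotone schedule can encode one bit per window by a change of order $1/k$, while a reading has noise of order $\sqrt{k/m}$. Individual bits are thus readable up to $k\approx m^{1/3}$, which shows that Step 1 is tight.

**Theorem 3.5** [restated informally]. *Every learner with error $0.9$ makes $\exp(\Omega(m^{1/3}))$ queries.*

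For running time we can go further, because a circuit can verify bits that it cannot read. Suppose that the bits describe a cut in a sparse graph, and each has noise $\sigma=k^{3/2}/\sqrt m$. The value of the cut is a quadratic statistic with signal $k$ and noise $\sigma^2\sqrt k$. It remains detectable up to $k\approx m^{2/5}$. The same effect separates testing from estimation in statistics [14], and it resembles birthday repetition [1]. A cheating schedule need not encode bits at all, so we add a penalty that uses monotonicity to keep the encoded values close to $[-1,1]$.

**Theorem 3.4** [restated informally]. *For SA on a given CNF formula, it is NP-hard to distinguish $\mathsf{OPT}\ge0.99$ from $\mathsf{OPT}\le0.01$. Under ETH, learning with error $0.9$ takes time $\exp(\tilde\Omega(m^{2/5}))$.*

**Step 3: From exponent $1/2$ to exponent $2/5$.** Once the outline is fixed, the blocks can be chosen independently. We then have to maximize the mean of a table over a family of product distributions. A linear program with $\exp(\tilde O(B^2))$ variables, in addition to those listing the options for each block, solves this problem approximately. Its analysis adapts the entropy argument in the de Finetti theorem of Brandão and Harrow [6]; see also [3, 18]. Balancing $B^2$ against $\sqrt{m/B}$ gives $B=m^{1/5}$.

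**Theorem 4.2** [restated informally]. *For every fixed $\varepsilon>0$ there is a learner with error $\varepsilon$ and running time $\exp(\tilde O(m^{2/5}))$.*

| Resource | Upper bound | Lower bound |
|---|---|---|
| Time to output a cooling schedule | $\exp(\tilde O(m^{2/5}))$ | $\exp(\tilde\Omega(m^{2/5}))$ under ETH |
| Queries | $\exp(\tilde O(m^{1/3}))$ | $\exp(\Omega(m^{1/3}))$ |
| Time to output a threshold sequence | $\exp(\tilde O(m^{1/3}))$ | $\exp(\Omega(m^{1/3}))$ |

*Table 1: Our bounds for any fixed error $\varepsilon\le0.9$. The lower bounds use $e_{\max}=\mathsf{poly}(m)$.*

The lower bounds are worst-case statements. Our formulas have wide and repeated clauses and more than $m$ variables, and the walk starts at the all-false assignment. They are also easy to satisfy directly, so the hardness lies entirely in tuning the annealer. We do not claim that our dependence on $\varepsilon$ is optimal.

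## 2 Discretization and Query Complexity

Fix $\varepsilon\in(0,1)$ and let $\eta=\varepsilon/10$. We describe a schedule by its log-temperatures $\theta_i=\ln t_i$.

For $z\in[0,\infty)^m$, let $F(z)$ be the score of the walk that makes the move at step $i$ exactly when its loss is at most $z_i$. Let $P_\theta$ be the law of independent exponential variables with means $e^{\theta_i}$. Such a variable is at least $\Delta$ with probability $e^{-\Delta/t_i}$. Therefore
$$\mathsf{score}(\theta)=\mathbb E_{z\sim P_\theta}F(z). \tag{1}$$

Let $\gamma=\eta/\sqrt m$ and $I=[-\ln\ln(m/\eta),\ \ln(me_{\max}/\eta)+1]$. The length of $I$ is $L=\tilde O(1)$. The *grid* consists of the multiples of $\gamma$ in $I$, and a *grid schedule* is a non-increasing sequence of $m$ grid values. The following is a version of the discretization in [5]. The observations of this section are proved in Appendix A.

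**Observation 2.1.** *Some grid schedule has score at least $\mathsf{OPT}-2\eta$.*

Fix an integer $1\le B\le m$ and let $h=\sqrt{B/m}$. An *outline* consists of:

1. a non-increasing sequence $\bar\theta_1,\dots,\bar\theta_m$ of multiples of $h$, each within distance $h$ of $I$;
2. a partition of $[m]$ into $r\le2B$ intervals, called *blocks*, each of length at most $2m/B$;
3. grid values $u_1\ge v_1\ge u_2\ge v_2\ge\dots\ge u_r\ge v_r$ with $u_b-v_b\le L/B$.

Given an outline, let $\Theta_b$ be the set of non-increasing grid sequences on block $b$ that satisfy $v_b\le\theta_i\le u_b$ and $\bar\theta_i-h<\theta_i\le\bar\theta_i$. Every element of $\Theta_1\times\dots\times\Theta_r$ is a grid schedule. We write $\theta^b$ for the part of $\theta$ in block $b$, and $Q_b$ for the marginal of $P_{\bar\theta}$ on that block.

**Observation 2.2.** *Every grid schedule lies in $\Theta_1\times\dots\times\Theta_r$ for some outline. The outlines can be listed in time $\exp(\tilde O(\sqrt{m/B}+B))$, and each $\Theta_b$ in time $\exp(\tilde O(1+\sqrt m/(\varepsilon B)))$.*

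**Observation 2.3.** *For every $\theta^b\in\Theta_b$ we have $\mathbb E_{Q_b}[(dP_{\theta^b}/dQ_b)^2]\le e^6$.*

For a table $T:[N]^r\to[0,1]$ and probability vectors $\pi_1,\dots,\pi_r$ on $[N]$, let $T(\pi_1,\dots,\pi_r)$ denote the mean of $T$ under their product. The next lemma applies importance sampling separately in each block. A related sparsification appears in [7].

**Lemma 2.4.** *There is $N=\mathsf{poly}(m,1/\varepsilon,L)$ for which the following holds. In time $\exp(\tilde O(\sqrt{m/B}+B))$ one can compute, for every outline, threshold vectors $z_{b,1},\dots,z_{b,N}$ on each block $b$ and a table $T:[N]^r\to[0,1]$. These determine a probability vector $\pi_b(\theta^b)$ for each $\theta^b\in\Theta_b$, computable in polynomial time without queries. With probability at least $0.9$, for all outlines,*

*(i) $|T(a)-F(z_{1,a_1},\dots,z_{r,a_r})|\le\eta$ for all $a\in[N]^r$;*

*(ii) $|T(\pi_1(\theta^1),\dots,\pi_r(\theta^r))-\mathsf{score}(\theta)|\le2\eta$ for all $\theta\in\Theta_1\times\dots\times\Theta_r$.*

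**Proof.** Draw all the vectors $z_{b,a}\sim Q_b$ independently. Then draw $n$ instances, and define each table entry as the fraction of successes in one run on each instance with the corresponding thresholds. There are $\exp(\tilde O(\sqrt{m/B}+B))$ entries in total. By Hoeffding's inequality and a union bound, a polynomial $n$ gives (i) with probability $0.95$.

Let $\xi=\eta/(8B)$. For $\theta^b\in\Theta_b$ define
$$\omega=\min\{dP_{\theta^b}/dQ_b,\ e^6/\xi\},$$
and let $\pi_b(\theta^b)$ give index $a$ probability proportional to $\omega(z_{b,a})$. By Observation 2.3, every $[0,1]$-valued function $g$ satisfies
$$0\le\mathbb E_{P_{\theta^b}}[g]-\mathbb E_{Q_b}[\omega g]\le\xi. \tag{2}$$

Fix an outline and a schedule $\theta$ in it. Let $\nu_b$ be the law of $z_{b,a}$ for $a\sim\pi_b(\theta^b)$. In (1), replace $P_{\theta^b}$ by $\nu_b$ for $b=1,\dots,r$ in turn.

At stage $b$, let $g$ be the function of block $b$ obtained by integrating $F$ over the other blocks. It depends only on the vectors drawn for earlier blocks, so it is independent of $z_{b,1},\dots,z_{b,N}$. Put
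$$A=\frac1N\sum_a\omega(z_{b,a})g(z_{b,a}),\qquad W=\frac1N\sum_a\omega(z_{b,a}).$$
By (2) and Hoeffding's inequality, $|A-\mathbb E_{P_{\theta^b}}g|\le2\xi$ and $|W-1|\le2\xi$, except with probability $4\exp(-2N\xi^4/e^{12})$. Since $\mathbb E_{\nu_b}g=A/W\le1$, we have $|A/W-A|\le|1-W|$. Hence stage $b$ changes the value by at most $4\xi$, and all stages together change it by at most $\eta$.

There are $\exp(\tilde O(m))$ choices of an outline, a schedule and a stage. A polynomial $N$ therefore makes all these estimates hold with probability $0.95$. Together with (i), this proves (ii). ∎

The vectors $\pi_b$ are needed only to inverse-polynomial accuracy, so we treat them as rational vectors of polynomial bit length. Our choice of $\eta$ leaves room for this rounding.

**Theorem 2.5.** *There is a learner with error $\varepsilon$ and query complexity $\exp(\tilde O(m^{1/3}))$. Moreover, in time $\exp(\tilde O(m^{1/3}))$ one can find, with probability at least $0.9$, a threshold sequence $z$ with $F(z)\ge\mathsf{OPT}-\varepsilon$.*

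**Proof.** Apply Lemma 2.4 with $B=\lceil m^{1/3}\rceil$. By Observations 2.1 and 2.2, some schedule in some outline has table value at least $\mathsf{OPT}-4\eta$. Exhaustive search finds the largest table value with no further queries, and the corresponding schedule has score at least $\mathsf{OPT}-6\eta$.

Table values are averages of entries, so the largest entry is also at least $\mathsf{OPT}-4\eta$. Its thresholds satisfy $F(z)\ge\mathsf{OPT}-5\eta$. ∎

## 3 Lower Bounds

Both lower bounds use the same gadget, which we describe first.

### 3.1 A Formula That Measures Its Schedule

Let $\rho=10^{-4}$. Take integers $k,w,m$ with $k$ large and
$$k^{3/2}\le w\le k^3,\qquad R=3(k+1)w,\qquad 4R/\rho\le m\le8R/\rho. \tag{3}$$
For $j\in[k]$, *window $j$* is the set $W_j=\{3jw,\dots,(3j+1)w-1\}$.

Given a schedule, put $p_i=e^{-1/t_i}$ for $i\in[m]$. Any non-increasing sequence in $(0,1)$ arises in this way. The *ideal reading* of the schedule is the random vector $S'$ with
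$$S'_j=\sum_{r\in W_j}G_r,$$
where the $G_r$ are independent geometric variables on $\{0,1,\dots\}$ with means $p_{r/\rho}$. Each $G_r$ has variance at most $2$.

**Lemma 3.1.** *Fix a constant $\lambda\ge1$. Let $\Pi:\mathbb Z_{\ge0}^k\to\{0,1\}$ be computed on $\{0,\dots,m\}^k$ by a given circuit with at most $k^{1.1}$ NAND gates. In time $\mathsf{poly}(m)$ one can construct a CNF formula $\varphi$ with the following property. For every cooling schedule of length between $m$ and $m^\lambda$, the run of SA from the all-false assignment can be coupled with $S'$ and a random vector $S$ so that:*

*(i) $\mathbb E\|S-S'\|_1=O(\sqrt m)$.*

*(ii) The run visits a satisfying assignment with probability at most $\Pr[\Pi(S)=1]+0.005$.*

*(iii) Suppose that the length is $m$ and $t_1\le\sqrt m$. With probability at least $0.995$, the final assignment satisfies $\varphi$ if $\Pi(S)=1$, and is mapped to $S$ by a fixed decoding function if $\Pi(S)=0$.*

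**Proof.** *Variables.* The formula will execute a program of $K=O(k^{1.1})$ gates. Let $V$ be the least multiple of $3K/\rho$ with $V\ge1000m^{2\lambda}$. We divide $V$ variables into groups.

- Four groups of size $\rho V$ hold the *tick*, *probe*, *opener* and *closer* variables. The numbers of true variables in them are $c,s,\alpha,\beta$, respectively.
- There are $3K$ *wires*, each a group of size $\rho V/(3K)$. The value of a wire is the OR of its variables. Gate $g$ has two outcome wires $y_g^+,y_g^-$ and a completion wire $d_g$. We set $d_0=1$.
- The remaining $(1-5\rho)V$ variables form the *fuse*. The number of true ones is $f$.

*The program.* Gate $g$ has two affine forms $\ell_g^+,\ell_g^-$ in $c$, $s$ and earlier outcome wires. They take odd integer values, and the gate is meant to turn on the outcome whose form is positive. For $j=1,\dots,k$ in order, the program contains:

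- a *waiting gate*, with $\ell^+=2(c-(3j+2)w)+1$ and $\ell^-=-1$;
- *bit gates* for $l=\lfloor\log_2m\rfloor,\dots,0$, which copy $s$ in binary. If $y_{l'}$ denotes the positive outcome wire for bit $l'$ of this copy, then
$$\ell^+=-\ell^-=2\Big(s-2^l-\sum_{l'>l}2^{l'}y_{l'}\Big)+1.$$

The program ends with NAND gates, for which $\ell^+=-\ell^-=3-2y-2y'$, where $y,y'$ are the positive outcome wires of the inputs. These gates take the differences of successive copies of $s$, starting from $0$, and apply $\Pi$ to them. Gate $K$ is the output.

*The energy.* Define
$$\begin{aligned}
\Psi_0={}&-mf-s\big(1+3m(1-\alpha+\beta)\big)\\
&+J_1\big[\alpha(2c+1)-3w\alpha(\alpha+1)\big]+J_1\big[\beta(2c+1-2w)-3w\beta(\beta+1)\big]\\
&+\sum_g\big[m(1-d_g)(y_g^+\ell_g^++y_g^-\ell_g^-)+J_2d_g\big],\\
\mathrm{Pen}={}&\sum_g\big[(y_g^++y_g^-)(1-d_{g-1})+y_g^+y_g^-+d_g(1-y_g^+)(1-y_g^-)\big],\\
\Psi={}&\Psi_0-J_3\,\mathrm{Pen},\qquad\qquad
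\chi=y_K^+(1-y_K^-)\,d_K\,\mathbf 1[f=0].
\end{aligned}$$
Here $J_1=3mV+m$, and $J_2\ge m\max|\ell_g^\pm|$ and $J_3\ge m+2\max|\Psi_0|$ are integers of size $\mathsf{poly}(m)$. The maxima are over all gates and assignments. The following is proved in Appendix B.

**Observation 3.2.** *In time $\mathsf{poly}(m)$ one can construct a CNF formula $\varphi$ whose number of falsified clauses is $(1-\chi)(M-\Psi)$, where $M\ge m+\max\Psi$ does not depend on the assignment.*

Thus $\varphi$ is satisfied exactly when $\chi=1$. While $\chi=0$, the energy is $\Psi$ plus a constant. Any move from $\chi=1$ to $\chi=0$ loses at least $m$.

*The moves.* A gate is *pending* if one of its outcome wires is on and its completion wire is off. When $\mathrm{Pen}=0$, an initial segment of the gates is complete, each with exactly one outcome. The next gate is pending or untouched, and all later gates are untouched.

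Call an assignment *regular* if $f=\chi=\mathrm{Pen}=0$, $\alpha-\beta\in\{0,1\}$, and no bit gate is pending when $\alpha-\beta=1$. At a regular assignment, call a flip from false to true *free* if it loses no energy, and *forbidden* if it loses at least $m$. The only such flip that can make $\chi=1$ completes a pending gate $K$, and it is free. The other flips behave as follows.

- A fuse flip loses exactly $m$, so it is forbidden.
- A tick is free, since the coefficient of $c$ in $\Psi$ is nonnegative.
- A probe loses exactly $1$ if $\alpha-\beta=1$. If $\alpha=\beta$, it loses at least $1+3m-2m$ and is forbidden.
- An opener changes $\Psi$ by $J_1(2(c-3(\alpha+1)w)+1)+3ms$. It is free if $c\ge3(\alpha+1)w$ and forbidden otherwise.
- A closer changes $\Psi$ by $J_1(2(c-(3\beta+4)w)+1)-3ms$. It is free if $c\ge(3\beta+4)w$ and forbidden otherwise.
- If the first incomplete gate $g$ is untouched, turning on $y_g^\pm$ changes $\Psi$ by $m\ell_g^\pm$. This is free if $\ell_g^\pm>0$ and forbidden otherwise. If $g$ is pending, turning on $d_g$ is free by the choice of $J_2$.
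- Turning on any other wire makes $\mathrm{Pen}>0$ and is forbidden. A flip in a wire that is already on is free and changes no wire or counter.

*The reference run.* Generate SA from an infinite sequence of uniform proposals and independent uniform variables $U_i\in[0,1]$. The *reference run* uses the same randomness for $m$ steps, stopping earlier if $\chi=1$. It makes all free moves and rejects all forbidden ones. When $\alpha-\beta=1$, it accepts a probe at step $i$ if $U_i\le p_i$.

Let $\tau=\lceil K\ln^2m\rceil$. Call the proposals *good* if:

- no variable is proposed twice in the first $m^\lambda$ steps;
- every group is proposed in each interval of $\tau$ steps within $[m]$;
- at least $R$ ticks are proposed in the first $m/2$ steps.

The first condition fails with probability at most $m^{2\lambda}/(2V)\le1/2000$. The second fails with probability at most $(3K+5)m\exp(-\rho\ln^2m/3)=o(1)$. The third fails with probability $o(1)$, since the expected number of ticks is about $2R$ or more.

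By (3), $\tau\log m=o(w)$ and $K\tau=o(m)$. Also, $c$ grows by at most one per step. For good proposals, induction on $j$ therefore gives the following order of events in the reference run.

1. Within $\tau$ steps after $c$ reaches $3jw$, the counter $\alpha$ becomes $j$.
2. Within $\tau$ steps after $c$ reaches $(3j+1)w$, the counter $\beta$ becomes $j$. This freezes $s$.
3. For $j\le k$, the $j$th waiting gate fires after $c$ reaches $(3j+2)w$. It and its bit gates finish within $O(\tau\log m)$ steps, before $c$ reaches $3(j+1)w$.

Hence all assignments with $\chi=0$ on this run are regular, and all copies of $s$ are correct. The NAND gates take at most $2K\tau$ further steps, so the program ends before step $m$.

Extend $p_i$ to all integers by $p_i=p_1$ for $i<1$ and $p_i=p_m$ for $i>m$. Consider the steps between the first opener proposal after tick number $3jw$ and the first closer proposal after tick number $(3j+1)w$. Define $S_j$ as the number of probe proposals $i$ in this interval with $U_i\le p_i$; it is zero if the endpoints are reversed. For good proposals, the differences of the stored copies are exactly $S$, and gate $K$ outputs $\Pi(S)$.

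*Proof of (iii).* The probability that SA ever accepts a loss of at least $m$ is at most $me^{-\sqrt m}$. If it does not, and the proposals are good, then SA follows the reference run and never leaves the satisfying assignments after reaching them. The decoding function reads the stored copies and takes their differences.

*Proof of (ii).* Condition on any history before step $i$ that ends at a regular assignment. A fuse flip is then made with probability exactly $(1-5\rho)e^{-m/t_i}$. A forbidden move of any other kind is made with probability at most $5\rho e^{-m/t_i}$. Sum over all $i$ and all such histories that contain no forbidden move. It follows that, with probability at least $1-5\rho/(1-5\rho)>0.999$, the first forbidden move is a fuse flip or does not exist.

Suppose that this holds and that the proposals are good. Then no true variable ever becomes false, and SA follows the reference run until it flips a fuse variable or completes gate $K$. In the first case, $f>0$ from then on. In the second case, if $\Pi(S)=0$, then $y_K^-=1$ from then on. So a satisfying assignment is visited only if $\Pi(S)=1$.

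*Proof of (i).* Let $\iota_r$ be the step of the $r$th tick proposal. Let $G_r$ count the probe proposals $i\in(\iota_r,\iota_{r+1})$ with $U_i\le p_{r/\rho}$. Ticks and probes are equally likely, so the $G_r$ are independent geometric variables with means $p_{r/\rho}$. They define $S'$.

Let $\zeta=1/\rho+\max_{r\le R}|\iota_r-r/\rho|$. Doob's inequality gives $\mathbb E\zeta=O(\sqrt m)$. If $\iota_r<i<\iota_{r+1}$ and $r<R$, then $|i-r/\rho|\le\zeta$. By monotonicity,
$$|p_i-p_{r/\rho}|\le p_{i-\zeta}-p_{i+\zeta}.$$
The right side sums over all $i$ to at most $2\zeta$. So, given the proposals, replacing $p_{r/\rho}$ by $p_i$ changes at most $2\zeta$ decisions in expectation.

The remaining difference between $S'$ and $S$ is at most the total length of the $2k$ waits for an opener or a closer. Its mean is $2k/\rho=O(\sqrt m)$. ∎

### 3.2 Running Time

For a graph $H$ on $[n]$, let
$$\mathrm{val}(H)=\max_{x\in\{\pm1\}^n}\ -\sum_{uv\in E(H)}x_ux_v.$$
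This is twice the maximum cut minus the number of edges. By multilinearity, the maximum over $[-1,1]^n$ is the same.

We use the quasilinear PCP theorem [4, 9], followed by the linear-size gap reductions to bounded-degree Max-Cut [17]. Together they give the following.

**Theorem 3.3** ([4, 9, 17]). *There are an integer $d$, a rational $\delta>0$, and a polynomial-time reduction that maps a 3CNF formula with $\nu$ clauses to an integer $b$ and a graph $H$ of maximum degree at most $d$ on $n\le\nu\log^{O(1)}\nu$ vertices. If the formula is satisfiable, then $\mathrm{val}(H)\ge b+\delta n$. Otherwise $\mathrm{val}(H)\le b$.*

**Theorem 3.4.** *Fix $\lambda\ge1$. Given $m$ in unary and a CNF formula of size $\mathsf{poly}(m)$, it is NP-hard to distinguish the following cases for SA started at the all-false assignment:*

*(i) some cooling schedule of length $m$ has score at least $0.99$;*

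*(ii) every cooling schedule of length at most $m^\lambda$ visits a satisfying assignment with probability at most $0.01$.*

*Under ETH, there is a constant $C$ such that no learner with error $0.9$ runs in time $\exp(m^{2/5}/\log^Cm)$. This holds even if $\mathcal D$ is a single formula that is given to the learner, and the output may have length $m^\lambda$.*

**Proof.** Take $(H,b)$ from Theorem 3.3, with $n$ large. Set
$$k=3n+2,\quad D=2n+2,\quad w=\lceil n^{3/2}\ln^4n\rceil,\quad \Lambda=\lceil n^{1/4}/\ln n\rceil,\quad \kappa=\lceil2d^2/\delta+d\rceil,$$
and $m=4R/\rho=\Theta(n^{5/2}\ln^4n)$.

*The predicate.* Give the $k$ windows the *levels*
$$(l_1,\dots,l_k)=(1,1,2,\ 3,3,4,\ \dots,\ 2n-1,2n-1,2n,\ 2n+1,2n+1).$$
The *normalized reading* of window $j$ is $DS_j/w-D+l_j$, clipped to $[-\Lambda,\Lambda]$. Name these readings, in order,
$$A_1,A'_1,X_1,\ A_2,A'_2,X_2,\ \dots,\ A_n,A'_n,X_n,\ A_{n+1},A'_{n+1}.$$
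The reading $X_v$ represents vertex $v$, and we call the others *anchors*. Define
$$Y(S)=-\sum_{uv\in E(H)}X_uX_v-\kappa\sum_{v=1}^{n+1}\big(A_vA'_v+\Lambda(A_v-A'_v)\big).$$
Let $\Pi(S)=1$ exactly when $Y(S)\ge b+\delta n/2$. The integer $w^2Y(S)$ is computed by $O(n)$ operations on $O(\log n)$-bit integers, so Lemma 3.1 applies. Let $\varphi$ be the resulting formula.

*Concentration.* Fix any schedule of length between $m$ and $m^\lambda$. Because of the clipping and the degree bound, $Y$ is $O(\Lambda D/w)$-Lipschitz in the $\ell_1$ norm. Lemma 3.1(i) gives
$$\mathbb E|Y(S)-Y(S')|=O(\Lambda D\sqrt m/w)=O(n/\ln^3n).$$
The coordinates of $S'$ are independent. Thus $Y(S')$ is a sum of $O(n)$ terms of size $O(\Lambda^2)$, each independent of all but $O(1)$ others. Its variance is $O(n\Lambda^4)=o(n^2)$. Uniformly over schedules, we obtain
$$\mathbb E\big|Y(S)-\mathbb EY(S')\big|=o(n). \tag{4}$$

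Let $a_v,a'_v,x_v\in[-\Lambda,\Lambda]$ be the means of the normalized ideal readings. By independence,
$$\mathbb EY(S')=-\sum_{uv\in E(H)}x_ux_v-\kappa\sum_{v=1}^{n+1}\big(a_va'_v+\Lambda(a_v-a'_v)\big). \tag{5}$$

*Soundness.* Since $p$ is non-increasing, $S'_{j+1}$ is stochastically dominated by $S'_j$. Clipping is monotone and $1$-Lipschitz. Therefore
$$a'_v\le a_v,\qquad a_{v+1}-1\le x_v\le a'_v+1. \tag{6}$$
Let $e_v=\max\{|a_v|,|a'_v|\}$. The identities $aa'=a^2-a(a-a')=a'^2+a'(a-a')$ and the first part of (6) show that
$$a_va'_v+\Lambda(a_v-a'_v)\ge e_v^2. \tag{7}$$

Let $\bar x_v$ be the point of $[-1,1]$ nearest to $x_v$, and let $r_v=|x_v-\bar x_v|$. The second part of (6) gives $r_v\le\max\{e_v,e_{v+1}\}$, so $\sum r_v^2\le2\sum e_v^2$. Moreover,
$$-x_ux_v\le-\bar x_u\bar x_v+r_u+r_v+r_ur_v.$$
Summing over edges and using $dr_v\le\delta/4+d^2r_v^2/\delta$, we get
$$-\sum_{uv}x_ux_v\le\mathrm{val}(H)+d\sum_vr_v+\frac d2\sum_vr_v^2\le\mathrm{val}(H)+\frac{\delta n}4+\kappa\sum_ve_v^2.$$
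With (5) and (7), this yields $\mathbb EY(S')\le\mathrm{val}(H)+\delta n/4$.

If $\mathrm{val}(H)\le b$, then (4) gives $\Pr[\Pi(S)=1]=o(1)$, and Lemma 3.1(ii) gives case (ii). Schedules shorter than $m$ are covered by repeating their last temperature, which cannot decrease the probability of a visit.

*Completeness.* Suppose that $x^*\in\{\pm1\}^n$ has value at least $b+\delta n$. Put $\sigma_j=x_v^*$ if window $j$ represents $v$, and $\sigma_j=0$ if it is an anchor. The numbers $l_j-\sigma_j$ are non-decreasing and lie in $[1,D-1]$. Hence there is a cooling schedule of length $m$ with
$$p_{r/\rho}=1-(l_j-\sigma_j)/D\qquad\text{for all }r\in W_j,$$
and with $t_1\le D\le\sqrt m$.

Before clipping, the $j$th normalized ideal reading has mean $\sigma_j$ and variance at most $2D^2/w$. Geometric variables of mean at most $1$ are uniformly sub-exponential. By Bernstein's inequality, clipping occurs with probability $\exp(-\Omega(\Lambda^2w/D^2))=\exp(-\Omega(\ln^2n))$. By Cauchy–Schwarz, it changes the mean by $n^{-\omega(1)}$.

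Equation (5) now gives $\mathbb EY(S')\ge b+\delta n-o(1)$. By (4) and Lemma 3.1(iii), the score is at least $0.99$.

*Learning.* In case (i), a learner with error $0.9$ returns a schedule of score at least $0.09$ with probability at least $2/3$. In case (ii), every permitted output has score at most $0.01$. We can distinguish the cases by running the learner a constant number of times and simulating its outputs. Since $m^{2/5}\le\nu\log^{O(1)}\nu$, a learner as in the statement would decide 3SAT in time $2^{o(\nu)}$ when $C$ is large enough. ∎

### 3.3 Queries

**Theorem 3.5.** *Every learner with error $0.9$ needs $\exp(\Omega(m^{1/3}))$ queries, even for a single instance on a hypercube with $e_{\max}=\mathsf{poly}(m)$. This remains true if it may output a schedule or a threshold sequence of any length.*

**Proof.** Let $k=\lfloor c_0m^{1/3}\rfloor$, $D=2k+2$ and $w=\lfloor\rho m/(12(k+1))\rfloor$. For a small constant $c_0>0$ and large $m$, condition (3) holds and $w\ge10^6D^2$.

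Use the graph, energies and starting node of Lemma 3.1 with $\Pi\equiv0$. For a node that decodes to $S$, put $Z_j=DS_j/w-D+2j$. For each $x\in\{\pm1\}^k$, define an instance in which a node is acceptable exactly when $\|Z-x\|_1\le k/4$.

On this instance, take a cooling schedule with $p_{r/\rho}=1-(2j-x_j)/D$ for $r\in W_j$ and with $t_1\le D\le\sqrt m$. For the vector $S$ of Lemma 3.1,
$$\mathbb E\|Z-x\|_1\le kD\sqrt{2/w}+O(D\sqrt m/w)\le0.002k.$$
Markov's inequality and Lemma 3.1(iii) give $\mathsf{OPT}\ge0.98$.

Now choose $x$ uniformly. A fixed node is acceptable only if $x$ disagrees with the signs of its vector $Z$ in at most $k/4$ places. By Hoeffding's inequality, this has probability at most $e^{-k/8}$.

Consider a learner with at most $q$ queries. Fix its randomness and that of the sampling queries, and run it with every node reported as unacceptable. This run does not depend on $x$. It differs from the true run with probability at most $qe^{-k/8}$. Its output has mean score at most $e^{-k/8}$ over $x$, so that score is at least $0.08$ with probability at most $13e^{-k/8}$. Success therefore requires $(q+13)e^{-k/8}\ge2/3$. ∎

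## 4 Improved Upper Bound

We now match Theorem 3.4 by replacing the exhaustive search in Theorem 2.5 with a linear program. The program describes several independent samples from the unknown product distribution. As in [3, 6, 18], conditioning on some of the samples makes the next one nearly a product. We add constraints that keep each conditional marginal a mixture of the permitted distributions.

**Lemma 4.1.** *Let $T:[N]^r\to[0,1]$ with $N\ge2$, and let $\mathcal P_1,\dots,\mathcal P_r$ be nonempty lists of at most $M$ probability vectors on $[N]$. One can find $\pi_b\in\mathcal P_b$ that maximize $T(\pi_1,\dots,\pi_r)$ up to an additive error $\eta$ in time*
$$\mathsf{poly}(M)\cdot\exp\big(O(r^2\log^2N/\eta^2)\big),$$
*up to a factor polynomial in the bit length of the input numbers.*

**Proof.** Let $q=\lceil r\ln N/\eta^2\rceil$. The program has a variable $\mu(x)\ge0$ for every array $x\in[N]^{(q+1)\times r}$, and these variables sum to $1$. Write $X\sim\mu$. Let $X^j$ be row $j$, let $X^j_b$ be its entry in column $b$, and let $X^{<j}$ be the earlier rows. We maximize $\mathbb E\,T(X^1)$ subject to two families of constraints.

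1. The law $\mu$ is invariant under exchanging any two entries of the same column.
2. For every $j\le q$, every column $b$ and every value $u$ of $X^{<j}$, there are variables $\lambda_{j,u,b}(\pi)\ge0$ for $\pi\in\mathcal P_b$ such that
$$\mu(X^{<j}=u,\ X^j_b=a)=\sum_{\pi\in\mathcal P_b}\lambda_{j,u,b}(\pi)\,\pi(a)\qquad\text{for all }a\in[N].$$

This linear program has size $M\cdot N^{O(rq)}$. For any $\pi_b\in\mathcal P_b$, it is feasible to draw all entries independently, with law $\pi_b$ in column $b$. So the optimum $\mathsf{LP}$ is at least the maximum we seek.

Let $\mu$ be an optimal solution. For $u$ of positive probability, let $\mu_b^{j,u}$ be the law of $X^j_b$ given $X^{<j}=u$. By the second constraint, it lies in the convex hull of $\mathcal P_b$.

Writing $\mathrm H$ for entropy, define
$$\Phi_j=\sum_b\mathrm H(X^j_b\mid X^{<j})\in[0,\ r\ln N].$$
For $j\le q$, the chain rule and the symmetry between $X^j_b$ and $X^{j+1}_b$ give
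$$\begin{aligned}
\mathrm H(X^j\mid X^{<j})&=\sum_b\mathrm H(X^j_b\mid X^{<j},X^j_1,\dots,X^j_{b-1})\\
&=\sum_b\mathrm H(X^{j+1}_b\mid X^{<j},X^j_1,\dots,X^j_{b-1})\ \ge\ \Phi_{j+1}.
\end{aligned}$$
The last step holds because further conditioning cannot increase entropy. Consequently,
$$\mathbb E_u\,\mathrm{KL}\Big(\mathrm{law}(X^j\mid X^{<j}=u)\ \Big\|\ \bigotimes_b\mu_b^{j,u}\Big)=\Phi_j-\mathrm H(X^j\mid X^{<j})\le\Phi_j-\Phi_{j+1}.$$

The right side telescopes, so it is at most $r\ln N/q\le\eta^2$ for some $j\le q$. For this $j$, Pinsker's and Jensen's inequalities bound the mean total variation distance by $\eta$. By symmetry, $\mathbb E\,T(X^j)=\mathsf{LP}$. Hence some $u$ satisfies
$$T(\mu_1^{j,u},\dots,\mu_r^{j,u})\ge\mathsf{LP}-\eta.$$

We find such a pair $(j,u)$ by trying all of them. Then, for $b=1,\dots,r$, we replace the $b$th argument by the best element of $\mathcal P_b$. No replacement decreases the value, since $T$ is linear in each argument and $\mu_b^{j,u}$ lies in the convex hull of $\mathcal P_b$. ∎

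**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is a learner with error $\varepsilon$ whose simulation complexity is $\exp(\tilde O(m^{2/5}/\varepsilon^2))$ on every distribution $\mathcal D$.*

**Proof.** Apply Lemma 2.4 with $B=\lceil m^{1/5}\rceil$. For each outline, list the sets $\Theta_b$, and discard the outline if one of them is empty. Otherwise apply Lemma 4.1 with $\mathcal P_b=\{\pi_b(\theta^b):\theta^b\in\Theta_b\}$. This gives one cooling schedule per outline. Output the one with the largest table value.

As in Theorem 2.5, some outline contains a schedule of table value at least $\mathsf{OPT}-4\eta$. The output therefore has table value at least $\mathsf{OPT}-5\eta$, and score at least $\mathsf{OPT}-7\eta$.

By Observation 2.2 and Lemmas 2.4 and 4.1, the logarithm of the running time is
$$\tilde O\Big(\sqrt{\frac mB}+\frac{\sqrt m}{\varepsilon B}+\frac{B^2}{\varepsilon^2}\Big)=\tilde O\Big(\frac{m^{2/5}}{\varepsilon^2}\Big).\qquad∎$$

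## A Omitted Proofs of Section 2

**Proof of Observation 2.1.** Take any schedule and clip its temperatures to $[1/\ln(m/\eta),\ me_{\max}/\eta]$. At or below the lower end, every losing move is accepted with probability at most $\eta/m$. At or above the upper end, every move is rejected with probability at most $\eta/m$. Coupling the two walks shows that clipping changes the score by at most $\eta$.

Next round each log-temperature up to the grid. This preserves monotonicity. If $u=\theta_i-\theta'_i\in[-\gamma,0]$, the relative entropy between the corresponding exponential laws is $e^u-1-u\le\gamma^2/2$. Hence $\mathrm{KL}(P_\theta\|P_{\theta'})\le\eta^2/2$. By (1) and Pinsker's inequality, the score changes by at most $\eta/2$. ∎

**Proof of Observation 2.2.** Given a grid schedule, let $\bar\theta_i=h\lceil\theta_i/h\rceil$. Start a new block whenever $\lceil iB/m\rceil$ or $\lceil\theta_iB/L\rceil$ changes. The first quantity changes at most $B-1$ times and the second at most $B$ times. Each block has length at most $\lceil m/B\rceil\le2m/B$, and $\theta$ varies on it by at most $L/B$. Let $u_b$ and $v_b$ be the first and last values of $\theta$ on block $b$. This outline contains the schedule.

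A non-increasing sequence of length at most $m$ over $s$ values is determined by its multiplicities, so there are at most $(m+1)^s$ such sequences. Thus there are at most $(m+1)^{L/h+3}$ choices of $\bar\theta$. There are $\exp(\tilde O(B))$ choices of the blocks and the values $u_b,v_b$. Finally, $[v_b,u_b]$ contains at most $1+L/(B\gamma)$ grid values, which bounds the number of candidates for $\Theta_b$. All these objects can be enumerated with polynomial overhead. ∎

**Proof of Observation 2.3.** Consider one coordinate, and let $y=e^{\bar\theta_i-\theta_i}\in[1,e^h]$. After rescaling, the second moment of the likelihood ratio is
$$\int_0^\infty y^2e^{-2yx}e^x\,dx=1+\frac{(y-1)^2}{2y-1}\le1+3h^2,$$
where we used $h\le1$. Second moments multiply over coordinates, and a block has at most $2/h^2$ coordinates. The product is at most $e^6$. ∎

## B Omitted Proofs of Section 3

**Proof of Observation 3.2.** Expand $\Psi$ as a sum of $\mathsf{poly}(m)$ terms $\psi$. Each term is an integer of size $\mathsf{poly}(m)$ times a product of at most three variables or wires. Choose an integer $M_0=\mathsf{poly}(m)$ with $M_0\ge m+|\psi|$ for all terms and assignments.

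The function $(1-\chi)(M_0-\psi)$ takes nonnegative integer values of size $\mathsf{poly}(m)$. It depends on at most seven ORs of variables, where a single variable counts as an OR. Evaluating these ORs in turn, without reading any variable twice, gives a decision tree with at most $(V+1)^7$ leaves.

For each leaf, form the clause that is falsified exactly by the assignments reaching that leaf. Include it as many times as the value at the leaf. Over all terms, the number of falsified clauses is then
$$\sum_\psi(1-\chi)(M_0-\psi)=(1-\chi)(M-\Psi),$$
where $M$ is $M_0$ times the number of terms. Since $M_0-\psi\ge m$ for every term, we have $M\ge m+\max\Psi$. ∎
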